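\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\newcommand{\WI}{\mathcal{W}_1}
\newcommand{\WII}{\mathcal{W}_2}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\PI}{\mathcal{P}_1}
\newcommand{\Cost}{\mathcal{C}}
\DeclareMathOperator{\law}{law}

\title{Rerouting particles: a direct proof of the optimality conditions for $\WI\oplus\WII$ proximal generative flows}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Gu, Katsoulakis, Rey-Bellet and Zhang on generative flows that minimize a Lipschitz-regularized $f$-divergence plus a kinetic energy. The theorem says that the optimal velocity is the gradient of a solution of a Hamilton-Jacobi equation, that the terminal value of this solution is the optimal discriminator, and that particles travel on straight lines. We compare an optimal flow with one in which a small fraction of the particles is rerouted at constant velocity. This gives straight lines at once. It also traps the Hopf-Lax potential between two paraboloids, which gives the equations. The proof uses no mean-field game theory, no duality theorem and no smoothness assumption, and the required formula for the variational derivative is proved from the definition. Existence and uniqueness of the optimal flow follow for every reference distribution with a density and a first moment.
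\end{abstract}

\section{Introduction}

A continuous normalizing flow moves a reference distribution $\rho_0$ toward a target $\pi$ along a velocity field. Two difficulties arise in choosing that field: (a) many fields have the same terminal distribution, and (b) an $f$-divergence is uninformative when $\pi$ lives on a low-dimensional set. Gu, Katsoulakis, Rey-Bellet and Zhang \cite{GKRZ} address the first with a \textbf{Wasserstein-2 proximal} and the second with a \textbf{Wasserstein-1 proximal}. Their main result \cite[Theorem 4.1]{GKRZ} describes the optimizers of the resulting \textbf{$\WI\oplus\WII$ problem}.

The proof in \cite{GKRZ} has three ingredients. It quotes the general optimality conditions of a mean-field game (MFG) from \cite{ZK}. It quotes a formula for the variational derivative of the divergence from \cite{GPA}. It then assumes that the potential is smooth, differentiates the Hamilton-Jacobi (HJ) equation to reach the Euler equations, and solves these by characteristics.

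We reverse the order and prove straightness \emph{first}. If some particles could lower their cost by switching to a constant velocity, then switching a small fraction of them would improve the flow. So almost every particle already follows a cheapest line. The PDE system is then read off by differentiating a quadratic function.

\subsection{Contributions}

\begin{itemize}
\item We prove the main theorem of \cite{GKRZ} by one comparison of flows and the Cauchy-Schwarz inequality (Theorem~\ref{thm:main}). These replace the MFG optimality conditions, the Euler equations and the method of characteristics.

\item We prove the variational derivative formula directly, by taking the \emph{largest} optimal discriminator (Lemma~\ref{lem:derivative}). Apart from textbook analysis, the only result quoted in the proof of Theorem~\ref{thm:main} is the superposition principle. It attaches trajectories to a solution of the continuity equation and says nothing about optimality.

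\item We do not assume that the potential is smooth. That assumption already fails when the target is a single point (Section~\ref{sec:examples}). We also obtain existence and uniqueness on $\R^d$, and a short proof of the uniqueness theorem of \cite{GKRZ} on the torus (Theorem~\ref{thm:unique}).
\end{itemize}

\subsection{Related work}

Kinetic energy penalties for normalizing flows come from \cite{Finlay,Onken}. Their MFG interpretation is developed in \cite{ZK}, following \cite{LL}. The later paper \cite{Baptista} places the $\WI\oplus\WII$ problem in a general family of proximal transport divergences. We know of no proof of the theorem other than that of \cite{GKRZ}.

Lipschitz-regularized divergences were introduced in \cite{DM,Birrell}. Their variational derivative was computed in \cite{DM} for the Kullback-Leibler (KL) divergence, in \cite{GPA} for superlinear $f$, and in \cite{Chen} for $\alpha$-divergences with heavy-tailed targets. Lemma~\ref{lem:derivative} is an envelope argument in the manner of Danskin \cite{Danskin}. Its compactness step is also in \cite{GPA}, and our largest discriminator plays the role of the maximal Lipschitz extension used there. Taking a supremum spares us a prior uniqueness theorem and an extension lemma. It also covers the reverse KL divergence, which is used in the experiments of \cite{GKRZ} and is not superlinear.

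The other ideas are classical as well. Perturbing a minimizer by a mixture is the usual way to show that minimizers in potential games are equilibria; see \cite{BC,BCS} and, closest to our setting, \cite{Graber}. The Hopf-Lax formula is in \cite[Section 3.3]{Evans}. Differentiability of a value function along the interior of an optimal path is a standard fact of control theory \cite{CS}. Our contribution is to assemble these into a complete elementary proof.

\section{The two proximal terms}
\label{sec:proximals}

Fix $T,\lambda,L>0$. Let $\PI$ be the set of probability measures on $\R^d$ with a finite first moment, and let $\Gamma_L$ be the set of $L$-Lipschitz functions. As in the proof in \cite{GKRZ}, we take $\rho_0,\pi\in\PI$; neither needs a density. Let $f:(0,\infty)\to\R$ be convex and differentiable with $f(1)=0$. This includes the KL, reverse KL and $\alpha$-divergences. Remarks~\ref{rmk:tails} and~\ref{rmk:corners} treat targets without a moment and nondifferentiable $f$.

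\subsection{The Wasserstein-2 term is an average over paths}

For an absolutely continuous path $\gamma:[0,T]\to\R^d$, a vector $z$ and a time $t>0$, put
\[
A(\gamma)=\frac{\lambda}{2}\int_0^T|\dot\gamma_s|^2\,ds,\qquad c_t(z)=\frac{\lambda|z|^2}{2t}.
\]
By Cauchy-Schwarz,
\begin{equation}\label{eq:cs}
A(\gamma)\ge c_T(\gamma_T-\gamma_0),\quad\text{with equality if and only if $\gamma$ has constant velocity.}
\end{equation}
For a broken line this reads
\begin{equation}\label{eq:broken}
c_T(a+b)\le c_t(a)+c_{T-t}(b),\qquad 0<t<T.
\end{equation}

A \emph{flow} is a weakly continuous curve $(\rho_t)_{0\le t\le T}$ of probability measures starting at $\rho_0$, together with a Borel field $v\in L^2(\rho_t\,dt)$, such that $\partial_t\rho+\nabla\cdot(\rho v)=0$ in distributions. A \emph{competitor} is a random absolutely continuous path $Y$ with $Y_0\sim\rho_0$ and $\Ex A(Y)<\infty$. By \eqref{eq:cs}, $\law Y_T\in\PI$. Like \cite{GKRZ}, we pass between densities and particles. The precise statements are as follows.

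\paragraph{From flows to paths.} The superposition principle \cite[Theorem 8.2.1]{AGS} states that every flow has a \emph{trajectory}: a random absolutely continuous path $X$ such that $X_t\sim\rho_t$ for all $t$ and, almost surely, $\dot X_t=v(X_t,t)$ for almost every $t$. The kinetic energy $\frac\lambda2\int_0^T\!\int|v|^2d\rho_t\,dt$ then equals $\Ex A(X)$.

\paragraph{From paths to flows.} If $Y$ is a competitor, then $\law Y_t$ and the field $\Ex[\dot Y_t\mid Y_t=x]$ solve the continuity equation, by the chain rule applied to a test function along $Y$. By Jensen's inequality they form a flow with kinetic energy at most $\Ex A(Y)$.

\subsection{The largest discriminator is the derivative of the Wasserstein-1 term}

Let $f^\star(r)=\sup_{s>0}\{rs-f(s)\}\in(-\infty,\infty]$. This function is convex, nondecreasing and lower semicontinuous. Choosing $s=1,\frac12,\frac32$ gives a constant $K$ with
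\begin{equation}\label{eq:fstar}
f^\star(r)\ge r,\qquad f^\star(r)\ge r+\tfrac12|r|-K.
\end{equation}
Moreover, \emph{$f^\star$ is constant on any interval on which it is finite and affine}. Indeed, if the slope were $s>0$, every interior point of the interval would be a subgradient of $f$ at $s$, whereas $f'(s)$ is the only one.

For $\phi\in\Gamma_L$ and $\mu\in\PI$, define
\[
\ell(\phi,\mu)=\Ex_\mu[\phi]-\Ex_\pi[f^\star(\phi)]\in[-\infty,\infty),\qquad
D(\mu)=D_f^{\Gamma_L}(\mu\|\pi)=\sup_{\phi\in\Gamma_L}\ell(\phi,\mu).
\]
Constant functions show that $D(\mu)\ge\sup_r\{r-f^\star(r)\}=f(1)=0$.

\begin{lemma}[Variational derivative]\label{lem:derivative}
For each $\mu\in\PI$, the set $M$ of maximizers of $\ell(\cdot,\mu)$ over $\Gamma_L$ has a pointwise largest element $\phi^*$. For every $\nu\in\PI$, with $\mu_\epsilon=(1-\epsilon)\mu+\epsilon\nu$,
\begin{equation}\label{eq:derivative}
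\lim_{\epsilon\downarrow0}\frac{D(\mu_\epsilon)-D(\mu)}{\epsilon}=\int\phi^*\,d(\nu-\mu).
\end{equation}
That is, $\phi^*=\delta D(\mu)/\delta\mu$.
\end{lemma}

\begin{proof}
\emph{Compactness.} By \eqref{eq:fstar} and $|\phi(x)-\phi(0)|\le L|x|$, there is a constant $K'$ with
\begin{equation}\label{eq:coercive}
\ell(\phi,\mu_\epsilon)\le K'-\tfrac12|\phi(0)|\qquad\text{for all }\phi\in\Gamma_L,\ \epsilon\in[0,1].
\end{equation}
Suppose $\epsilon_n\to0$ and $\ell(\phi_n,\mu_{\epsilon_n})\ge D(\mu_{\epsilon_n})-1/n$. Since $D\ge0$, the values $\phi_n(0)$ are bounded. By Arzel\`a-Ascoli, a subsequence converges locally uniformly to some $\phi\in\Gamma_L$. Along it, dominated convergence and Fatou's lemma for $f^\star(\phi_n)-\phi_n\ge0$ give
\[
\ell(\phi,\mu)\ge\limsup_n\ell(\phi_n,\mu_{\epsilon_n})\ge\lim_n\ell(\psi,\mu_{\epsilon_n})=\ell(\psi,\mu)\qquad\text{for all }\psi\in\Gamma_L.
\]
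So $\phi\in M$. Taking $\epsilon_n=0$ shows that maximizers exist, for any $\mu\in\PI$.

\emph{The largest maximizer.} Let $\phi,\psi\in M$. Their midpoint cannot do better, so $f^\star$ is affine between $\phi(x)$ and $\psi(x)$ for $\pi$-almost every $x$. Hence
\begin{equation}\label{eq:agree}
f^\star(\phi)=f^\star(\psi)\quad\pi\text{-a.e.},\qquad\text{and therefore}\qquad\Ex_\mu[\phi]=\Ex_\mu[\psi].
\end{equation}
The function $\phi^*=\sup_{\psi\in M}\psi$ is finite by \eqref{eq:coercive}, so it is $L$-Lipschitz. It is the supremum of countably many members of $M$, since it suffices to match it at rational points. Being nondecreasing and lower semicontinuous, $f^\star$ commutes with suprema. Thus $f^\star(\phi^*)=f^\star(\phi)$ $\pi$-a.e. Since $\phi^*\ge\phi$, we get $\phi^*\in M$.

\emph{The derivative.} Let $\phi_\epsilon$ maximize $\ell(\cdot,\mu_\epsilon)$. Testing $D(\mu_\epsilon)$ with $\phi^*$ and $D(\mu)$ with $\phi_\epsilon$ gives
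\begin{equation}\label{eq:envelope}
\int\phi^*\,d(\nu-\mu)\le\frac{D(\mu_\epsilon)-D(\mu)}{\epsilon}\le\int\phi_\epsilon\,d(\nu-\mu).
\end{equation}
By the compactness step, every sequence $\epsilon_n\downarrow0$ has a subsequence along which the right side tends to $\int\phi\,d(\nu-\mu)$ for some $\phi\in M$. This is at most the left side, because $\phi\le\phi^*$ and $\Ex_\mu[\phi]=\Ex_\mu[\phi^*]$.
\end{proof}

No other maximizer satisfies \eqref{eq:derivative}: the choices $\nu=\delta_x$ determine $\phi^*$ up to a constant, and \eqref{eq:agree} fixes the constant.

\section{Optimal $\WI\oplus\WII$ flows, particle by particle}

The $\WI\oplus\WII$ problem is to minimize, over all flows,
\begin{equation}\label{eq:objective}
J(\rho,v)=\sup_{\phi\in\Gamma_L}\big\{\Ex_{\rho_T}[\phi]-\Ex_\pi[f^\star(\phi)]\big\}+\frac\lambda2\int_0^T\!\!\int_{\R^d}|v(x,t)|^2\,\rho_t(dx)\,dt.
\end{equation}

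\subsection{Rerouting gives straight lines and the optimality conditions}

\begin{theorem}[Optimality conditions; cf.\ {\cite[Theorem 4.1]{GKRZ}}]\label{thm:main}
Let $(\rho,v)$ minimize \eqref{eq:objective}, let $X$ be any trajectory of it, and let $\phi^*$ be given by Lemma~\ref{lem:derivative} for $\mu=\rho_T$. Define the Hopf-Lax function
\begin{equation}\label{eq:hopflax}
U(x,t)=\min_{y\in\R^d}\{\phi^*(y)+c_{T-t}(y-x)\}\quad(0\le t<T),\qquad U(\cdot,T)=\phi^*.
\end{equation}
Then $U$ is Lipschitz on $\R^d\times[0,T]$. Almost surely, it is differentiable at $(X_t,t)$ for all $0<t<T$. Furthermore:
\begin{enumerate}
\item \textbf{The backward-forward system holds.} We have $v=-\frac1\lambda\nabla U$ almost everywhere for $\rho_t\,dt$, and
\begin{equation}\label{eq:system}
-\partial_tU+\frac1{2\lambda}|\nabla U|^2=0,\qquad
\partial_t\rho-\nabla\cdot\Big(\rho\,\frac{\nabla U}{\lambda}\Big)=0,\qquad\rho|_{t=0}=\rho_0.
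\end{equation}
The first equation holds at every point of $\R^d\times(0,T)$ where $U$ is differentiable. The second holds in distributions.

\item \textbf{The terminal value is the discriminator.}
\begin{equation}\label{eq:terminal}
U(\cdot,T)=\frac{\delta D_f^{\Gamma_L}(\rho_T\|\pi)}{\delta\rho_T}=\phi^*\in\operatorname*{arg\,max}_{\phi\in\Gamma_L}\big\{\Ex_{\rho_T}[\phi]-\Ex_\pi[f^\star(\phi)]\big\}.
\end{equation}

\item \textbf{Particles move at constant velocity.} Almost surely $t\mapsto X_t$ is affine and, for all $t\in[0,T]$,
\begin{align}
X_t&=X_0-\frac1\lambda\int_0^t\nabla U(X_s,s)\,ds=X_T-\frac1\lambda\int_T^t\nabla U(X_s,s)\,ds,\label{eq:integral}\\
X_t&=X_0-\frac t\lambda\nabla U(X_0,0),\label{eq:start}\\
X_t&=X_T+\frac{T-t}\lambda\nabla U(X_T,T)=X_T+\frac{T-t}\lambda\nabla\phi^*(X_T).\label{eq:end}
\end{align}
Each of \eqref{eq:start} and \eqref{eq:end} holds whenever the gradient in it exists.
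\end{enumerate}
\end{theorem}

If $U$ is smooth, as \cite{GKRZ} assumes, then all these gradients exist and the HJ equation holds on all of $\R^d\times[0,T]$. This is the statement given there.

\begin{proof}
Part 2 is Lemma~\ref{lem:derivative}. Define the cost of a single path by $\Cost(\gamma)=\phi^*(\gamma_T)+A(\gamma)$.

\emph{Step 1: almost every particle follows a cheapest line.} Let $Y$ be a competitor. Toss an independent coin, and follow $Y$ with probability $\epsilon$ and $X$ otherwise. The flow obtained from this path cannot beat $(\rho,v)$, so
\[
0\le D\big((1-\epsilon)\rho_T+\epsilon\law Y_T\big)-D(\rho_T)+\epsilon\big(\Ex A(Y)-\Ex A(X)\big).
\]
Divide by $\epsilon$ and use \eqref{eq:derivative} to get
\begin{equation}\label{eq:linear}
\Ex\,\Cost(X)\le\Ex\,\Cost(Y).
\end{equation}
Now fix $w\in\mathbb{Q}^d$ and let $S_t=X_0+tw$. Take $Y=S$ when $\Cost(S)<\Cost(X)$, and $Y=X$ otherwise. Then \eqref{eq:linear} forces $\Cost(X)\le\Cost(S)$ almost surely. The infimum of $\Cost(S)$ over the countably many $w$ is $U(X_0,0)$. Together with \eqref{eq:cs}, this gives almost surely
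\begin{equation}\label{eq:chain}
\Cost(X)\le U(X_0,0)\le\phi^*(X_T)+c_T(X_T-X_0)\le\Cost(X).
\end{equation}
So equality holds throughout. By the equality case of \eqref{eq:cs}, $X_t=X_0+tq$ for a random vector $q$.

\emph{Step 2: the velocity is a gradient.} For $z\in\R^d$ and $0<t<T$,
\begin{equation}\label{eq:squeeze}
U(X_0,0)-c_t(z-X_0)\;\le\;U(z,t)\;\le\;\phi^*(X_T)+c_{T-t}(X_T-z).
\end{equation}
The right inequality is \eqref{eq:hopflax}. For the left one, take $a=z-X_0$ and $b=y-z$ in \eqref{eq:broken}, add $\phi^*(y)$, and minimize over $y$. The two bounds are smooth in $(z,t)$. By \eqref{eq:chain}, both equal $\phi^*(X_T)+\frac\lambda2(T-t)|q|^2$ at $z=X_t$. Hence they are tangent at $(X_t,t)$, and $U$ is differentiable there with their common gradient:
\begin{equation}\label{eq:gradient}
\nabla U(X_t,t)=-\lambda q.
\end{equation}
The right inequality in \eqref{eq:squeeze} also holds at $t=0$, and the left one at $t=T$, in each case with equality at $z=X_t$. So \eqref{eq:gradient} holds at either endpoint if the gradient exists there.

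Substituting \eqref{eq:gradient} into $X_t=X_0+tq=X_T-(T-t)q$ gives part 3. Since $v(X_t,t)=q$ for almost every $t$ and $X_t\sim\rho_t$, we also get $v=-\nabla U/\lambda$ almost everywhere for $\rho_t\,dt$. The continuity equation for $(\rho,v)$ is thus the one in \eqref{eq:system}.

\emph{Step 3: the Hamilton-Jacobi equation.} Let $y=x+(T-t)w$ attain the minimum in \eqref{eq:hopflax}; it exists because $\phi^*$ is Lipschitz. Comparison with $y=x$ gives $|w|\le2L/\lambda$. So $U$ is the minimum over $|w|\le2L/\lambda$ of the uniformly Lipschitz functions $\phi^*(x+(T-t)w)+\frac\lambda2(T-t)|w|^2$, and is Lipschitz. The smooth function $(z,s)\mapsto\phi^*(y)+c_{T-s}(y-z)$ touches $U$ from above at $(x,t)$. If $0<t<T$ and $U$ is differentiable at $(x,t)$, it follows that $\nabla U=-\lambda w$ and $\partial_tU=\frac\lambda2|w|^2$ there. Hence $\partial_tU=|\nabla U|^2/(2\lambda)$.
\end{proof}

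The statement in \cite{GKRZ} calls the target arbitrary and lists no hypotheses on $f$. The next two remarks show that our standing assumptions lose nothing.

\begin{remark}[Targets without a first moment]\label{rmk:tails}
Theorem~\ref{thm:main} holds for every probability measure $\pi$ for which $J$ is not identically $+\infty$. The moment of $\pi$ served two purposes: it gave an integrable lower bound for $f^\star(\phi)$, and it gave \eqref{eq:coercive}.

Put $r_0=f'(1)$ and $k_r(x)=f^\star(r-L|x|)-r$. Then $k_{r_0}\le0$. If $k_{r_0}\notin L^1(\pi)$, the test function $r_0-L|x|$ shows that $D\equiv+\infty$ on $\PI$. Otherwise $k_r\in L^1(\pi)$ for all $r\le r_0$, because $f^\star$ is $1$-Lipschitz on $(-\infty,r_0]$. The lower bound is then $f^\star(\phi)\ge r+k_r$ for $r\le\min\{\phi(0),r_0\}$.

In place of \eqref{eq:coercive} we have $\ell(\phi,\mu_\epsilon)\le L\,\Ex_{\mu_\epsilon}|x|-\Ex_\pi[k_{\phi(0)}]$. The quotient $(k_r-k_{r_0})/|r-r_0|$ is at least $-1$, and by \eqref{eq:fstar} its pointwise lower limit as $|r|\to\infty$ is at least $\frac12$. So $\Ex_\pi[k_r]$ is locally bounded below in $r$ and, by Fatou's lemma, tends to $+\infty$ as $|r|\to\infty$. This bounds $D(\mu_\epsilon)$ and $\phi_n(0)$ as before.
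\end{remark}

\begin{remark}[Nondifferentiable $f$]\label{rmk:corners}
If $f$ has a corner, the variational derivative in \eqref{eq:terminal} need not exist, even for strictly convex superlinear $f$. Take $f(s)=|s-1|+(s-1)^2$ and $\rho_0=\pi=\frac12(\delta_0+\delta_a)$ with $L|a|\ge2$. The flow at rest has cost $D(\pi)=0$ and is optimal. Since $f^\star(r)=r$ for $|r|\le1$, test functions with $\phi(0)=-\phi(a)=\pm1$ give $D(\pi+\epsilon(\delta_0-\delta_a))\ge2|\epsilon|$. So $D$ has no derivative at $\pi$.

All other assertions of Theorem~\ref{thm:main} hold for any convex $f$, with a suitable maximizer $\phi^*\in M$. The compactness step of Lemma~\ref{lem:derivative} does not use differentiability, and in Remark~\ref{rmk:tails} any subgradient can replace $f'(1)$. Thus the convex set $M$ is nonempty and compact for locally uniform convergence. Using the upper bound in \eqref{eq:envelope}, Step~1 shows that for each competitor $Y$,
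\[
\max_{\phi\in M}\Big\{\Ex[\phi(Y_T)+A(Y)]-\Ex[\phi(X_T)+A(X)]\Big\}\ge0.
\]
The expression in braces is affine in $\law Y$, and affine and continuous in $\phi$. For such a function on the product of a convex set and a compact convex set, the minimax theorem \cite{Fan} gives $\inf_Y\max_\phi=\max_\phi\inf_Y$. So a single $\phi^*\in M$ satisfies \eqref{eq:linear} for all $Y$, and the rest of the proof is unchanged.
\end{remark}

\subsection{Testing with the discriminator gives uniqueness}

We return to the assumptions of Section~\ref{sec:proximals}. Part 2 below is \cite[Theorem 4.2]{GKRZ}. Lemma~\ref{lem:derivative} holds on the torus with the same proof, so \eqref{eq:terminal} has the same meaning there.

\begin{theorem}[Existence and uniqueness]\label{thm:unique}
\leavevmode
\begin{enumerate}
\item \textbf{On $\R^d$.} The objective \eqref{eq:objective} has a minimizer. If $\rho_0$ has a density, then $\rho$ is unique, and $v$ is unique up to $\rho_t\,dt$-null sets.
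\item \textbf{On the torus.} The system \eqref{eq:system}, \eqref{eq:terminal} has at most one smooth solution $(U,\rho)$. If it has one, then $(\rho,-\nabla U/\lambda)$ is the unique minimizer, in the same sense.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Part 1.} The flow at rest has finite cost. Let $X^n$ be trajectories of a minimizing sequence. By $D\ge0$ and \eqref{eq:cs}, $\Ex|X^n_T-X^n_0|^2$ is bounded. So the pairs $(X_0^n,X_T^n)$ are uniformly integrable, and a subsequence converges in law to some $(Z_0,Z_T)$. Along it, $\Ex\phi(X^n_T)\to\Ex\phi(Z_T)$ for each $\phi\in\Gamma_L$. Therefore
\[
D(\law Z_T)+\Ex\,c_T(Z_T-Z_0)\le\liminf_n\big\{D(\law X_T^n)+\Ex A(X^n)\big\}=\inf J.
\]
The segment from $Z_0$ to $Z_T$ is a competitor, and its flow is a minimizer.

Fix a minimizer $(\rho,v)$, with $X,\phi^*,U$ as in Theorem~\ref{thm:main}. Let $\tilde X$ be a trajectory of another flow. Testing $D(\tilde\rho_T)$ with $\phi^*$, and using $\Cost(\tilde X)\ge U(\tilde X_0,0)$, gives
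\[
J(\tilde\rho,\tilde v)\ge\Ex\,\Cost(\tilde X)-\Ex_\pi[f^\star(\phi^*)]\ge\Ex_{\rho_0}[U(\cdot,0)]-\Ex_\pi[f^\star(\phi^*)]=J(\rho,v).
\]
If $(\tilde\rho,\tilde v)$ is optimal, then $\tilde X$ therefore satisfies \eqref{eq:chain}, and Step~2 applies to it with the same $U$. When $\rho_0$ has a density, $\nabla U(\cdot,0)$ exists $\rho_0$-almost everywhere by Rademacher's theorem. So \eqref{eq:start} gives $\tilde\rho=\rho$, and \eqref{eq:gradient} gives $\tilde v=v$ almost everywhere.

\emph{Part 2.} We complete the square, as in the classical verification argument. Let $(U,\rho)$ be a smooth solution and $(\tilde\rho,\tilde v)$ any flow. The continuity equation for $\tilde\rho$ and the HJ equation give
\[
\Ex_{\tilde\rho_T}[\phi^*]-\Ex_{\rho_0}[U(\cdot,0)]=\int_0^T\!\!\int\Big(\frac{|\nabla U|^2}{2\lambda}+\tilde v\cdot\nabla U\Big)\,d\tilde\rho_t\,dt.
\]
Testing $D(\tilde\rho_T)$ with $\phi^*$ then yields
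\[
J(\tilde\rho,\tilde v)\ge\Ex_{\rho_0}[U(\cdot,0)]-\Ex_\pi[f^\star(\phi^*)]+\frac\lambda2\int_0^T\!\!\int\Big|\tilde v+\frac{\nabla U}\lambda\Big|^2d\tilde\rho_t\,dt,
\]
with equality for $(\rho,-\nabla U/\lambda)$. So this flow is optimal. Any minimizer is transported from $\rho_0$ by the same smooth field, and hence coincides with it. In particular, two smooth solutions share $\rho$, and so they share the terminal value \eqref{eq:terminal}. Subtracting their HJ equations shows that $U_1-U_2$ is constant along the integral curves of $-(\nabla U_1+\nabla U_2)/(2\lambda)$. It vanishes at time $T$, so $U_1=U_2$.
\end{proof}

\section{Examples}
\label{sec:examples}

The gradients in \eqref{eq:start} and \eqref{eq:end} can fail to exist, so the condition attached to these formulas cannot be dropped.

\paragraph{Particles can merge at time $T$.} Let $\pi=\delta_0$ and let $\rho_0$ be Gaussian. Then $\ell(\phi,\mu)=\Ex_\mu[\phi-\phi(0)]+\phi(0)-f^\star(\phi(0))$, whose largest maximizer is $\phi^*(x)=f'(1)+L|x|$. By \eqref{eq:chain}, $X_T$ minimizes $L|y|+c_T(y-X_0)$, so
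\[
X_T=\Big(1-\frac{LT}{\lambda|X_0|}\Big)_+X_0.
\]
All particles with $|X_0|\le LT/\lambda$ reach the origin, with different velocities. No value assigned to $\nabla\phi^*(0)$ makes \eqref{eq:end} true for all of them. Formulas \eqref{eq:integral} and \eqref{eq:start} still hold.

\paragraph{An atom can split at time $0$.} Let $d=L=\lambda=T=1$, $\rho_0=\delta_0$ and $\pi=\frac12(\delta_{-1}+\delta_1)$. Test $D$ with $\phi(y)=f'(1)+1-|y|$. Every flow then costs at least $\min_y\{1-|y|+y^2/2\}=\frac12$. The flow with trajectory $X_t=\pm t$, each sign having probability $\frac12$, attains this value. Two velocities leave the same point, so $\nabla U(0,0)$ does not exist.

\section{Discussion and conclusion}

Each proximal has one role in the proof. The $\WI$ proximal makes the nearly optimal discriminators precompact, which lets us replace the divergence to first order by the terminal cost $\phi^*$ of a single particle. The $\WII$ proximal makes the cheapest path between two points a line. The optimality conditions follow from the equalities in \eqref{eq:chain}. The only regularity needed is differentiability of $U$ along optimal paths at intermediate times, and \eqref{eq:squeeze} supplies it. The argument therefore applies to singular targets, for which a smooth potential need not exist.

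\end{document}
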